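# Do agreeing local solutions keep linear decentralized self-supervised learning from losing features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2023) explain the robustness of decentralized self-supervised learning (Dec-SSL) with a linear model in which the local and global objectives have nearly the same optimal feature spaces. They suggest that this agreement permits long local training. We study how far the argument can go, for `FedAvg` on the same objective with full participation and local gradient flow for time $T$.

First, let all sources share $m$ signal coordinates of unit variance and differ only in uncorrelated noise of variance at most $\zeta<1$. All width-$m$ objectives then have *exactly the same minimizers*. For even $m$ and $T\ge c_1/\zeta$, with $c_1$ an absolute constant, we construct two sources on which `FedAvg` erases every signal feature from an open set of initializations. Conversely, if $\zeta\le 1/(20\sqrt m)$ and $T\le 1/(8\sqrt m\,\zeta)$, it finds the common solution from almost every initialization.

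Second, in every dimension $d\ge3$ we construct sources with full-rank data on which `FedAvg` collapses an encoder of any width $m\ge d$ to *rank two, from almost every initialization*. Two is optimal among runs whose Gram matrices converge: for full-rank pooled data and $m\ge d$, almost no such run ends at rank below two.

## 1 Introduction

Learning from decentralized data saves communication by letting each source train for a long time between averaging steps. The usual danger is that different sources pull the model towards different solutions. For smooth convex losses, removing this disagreement is enough. If the sources have a common minimizer, `FedAvg` (McMahan et al., 2017) works with any number of local steps (Zhang & Li, 2019).

Wang et al. (2023) observed that self-supervised learning tolerates heterogeneous data unusually well, and explained this along the same lines. In a linear model with skewed labels, they show that the local and global minimizers represent almost the same directions. Chen et al. (2026) extend this analysis to masked modeling and to peer-to-peer networks. Both analyses concern the minimizers rather than the iterates. Their ideal conclusion would be that all local and global solutions have exactly the same feature space, so we ask:

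> *If the local solutions agree perfectly, can `FedAvg` still lose the features on which they agree?*

It can, even with exact gradients and infinitesimal steps. The standard examples of biased fixed points rely on local minimizers that disagree, and they displace the solution. In our examples, features that every source would learn alone disappear entirely. Earlier work is compared in §A.

**Contributions.** (i) For every even width, we give two sources with identical minimizers for which `FedAvg` has a locally attracting representation orthogonal to the optimal one, however weak the noise. For fixed even width and noise level $\zeta\to0$, the longest safe local training time in this model is $\Theta(1/\zeta)$. (ii) We give an open set of full-rank problems on which every encoder of width at least $d$ collapses to rank two from almost every initialization. (iii) For such wide encoders, and among runs with convergent Gram matrices, we show that three aspects of this example are necessary: the rank two, the constant lower bound on normalized training time, and the non-commuting covariances.

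## 2 Preliminaries and Overview

**Linear self-supervised learning.** Source $k\in[K]$ has second-moment matrix $X_k\succeq0$ on $\mathbb R^d$ and holds a fraction $p_k>0$ of the data. The encoder is $x\mapsto W^\top x$, with $W\in\mathbb R^{d\times m}$. Up to an additive constant and a factor of two, the objective used by Wang et al. (2023), following Liu et al. (2021), is
$$\mathcal L_k(W)=\tfrac14\|X_k-WW^\top\|_F^2 .$$
The global objective has the same form, with $\bar X=\sum_kp_kX_k$.

**Decentralized training.** In each round, every source follows its gradient flow
$$\dot W(s)=\big(X_k-W(s)W(s)^\top\big)W(s),\qquad 0\le s\le T, \tag{1}$$
starting from the broadcast model. Write $\Phi_k(W)$ for the endpoint. The server computes
$$W_{t+1}=F(W_t):=\sum_kp_k\Phi_k(W_t).$$
Thus $T$ is the step size times the number of local steps. Finite step sizes are treated in §5.2.

### 2.1 Overview of the study

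**Terminology.** Rotating the output does not change a representation, so we follow the Gram matrix $P_t=W_tW_t^\top$. As in Wang et al. (2023), the *representability* $r_i$ is the squared length of the projection of $e_i$ onto the range of the Gram matrix. "Almost every" refers to Lebesgue measure.

**Questions of interest.** All local and global minimizers can have the same representability vector for two natural reasons. The sources may share their top $m$ eigenvectors (§3), or the encoder may be wide enough to keep everything (§4). In each case we ask what `FedAvg` can lose, and how much local training this takes.

## 3 Identical Minimizers Protect Dec-SSL Only for a Limited Time

**Data heterogeneity.** The sources differ only in weak noise:
$$X_k=I_m\oplus N_k,\qquad 0\preceq N_k\preceq\zeta I,\qquad 0<\zeta<1. \tag{2}$$
Every local objective, and the global one, is minimized exactly on the set $\{W:WW^\top=I_m\oplus0\}$. There $r_1=\dots=r_m=1$.

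**Theorem 3.1 (Every shared feature can be erased).** *There is an absolute constant $c_1$ with the following property. For every even $m\ge2$, every $\zeta\in(0,1)$ and every $T\ge c_1/\zeta$, there are two weighted sources of the form (2), with $d=O(m)$, and a nonempty open set of initializations from which $P_t$ converges geometrically to a rank-$m$ matrix with*
$$r_1=\dots=r_m=0 .$$

**Theorem 3.2 (Safe local training time).** *Take any number of sources of the form (2), with any weights. If $\zeta\le1/(20\sqrt m)$ and $0<T\le1/(8\sqrt m\,\zeta)$, then $P_t\to I_m\oplus0$ for almost every $W_0$. For $m=1$, this holds for all $\zeta<1$ and all $T>0$.*

**Intuition & implication.** Let $A$ be the first $m$ rows of $W$. Source $k$ replaces $A$ by $e^TAC_k$, where $C_k$ is a time-ordered product of positive definite $m\times m$ matrices. For $m=1$ this is a positive number. For $m\ge2$ the product can contain a rotation, and weak noise acting for time of order $1/\zeta$ can produce a half turn.

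We construct a stable state made entirely of noise features at which $p_1C_1+p_2C_2=0$. Near this state both sources amplify the signal, but they write it into the output with opposite signs. The cancellation defeats the factor $e^T$, however large it is.

Wang et al. (2023) motivate their feature alignment method by the concern that similar feature spaces need not be aligned. Theorem 3.1 shows that misalignment can be total and permanent, although every round starts from a common model. The theorem is local, and its basin of attraction may be very small. The next failure is global.

## 4 Dec-SSL Can Collapse Even When Every Local Solution Is Lossless

**Setup.** Let $m\ge d$ and $X_k\succ0$. Every local and global minimizer then has $r_1=\dots=r_d=1$. Gradient flow on any single source, or on the pooled data, drives its loss to zero from every full-rank initialization.

**Theorem 4.1 (Collapse to rank two).** *There is an absolute constant $T$ with the following property. For every $d\ge3$ and $\varepsilon>0$, there are weights for $d-1$ sources and a nonempty open set of tuples $(X_k)$, with $0\prec X_k\preceq3I$, such that for every $m\ge d$ and almost every $W_0$:*

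1. *the third singular value $\sigma_3(W_t)$ tends to zero geometrically;*
2. *$P_t$ converges to a matrix of rank two with $r_3+\dots+r_d\le\varepsilon$.*

**Theorem 4.2 (Limits of collapse).** *Let $m\ge d\ge2$, $X_k\succeq0$, $\bar X\succ0$ and $T>0$. For almost every $W_0$, if $P_t$ converges, then its limit has*

1. *rank at least two;*
2. *rank $d$, provided $T\max_k\|X_k\|\le3/2$;*
3. *rank $d$, provided the $X_k$ commute.*

**Intuition & implication.** Local training can also be written as a left multiplication, $\Phi_k(W)=U_kW$. A source that learns its features one after another removes the first from the unused output coordinates by an *oblique* projection. As a result, $z^\top U_kz$ can be negative in a direction $z$ that the model has not yet learned, even though the source has substantial variance along $z$. We use one such source for each of $e_3,\dots,e_d$, and a heavily weighted source that holds two features in place.

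At a rank-one state this is not enough. A trace identity shows that suppression in some unused directions is always outweighed by growth in others. Once a second feature is in place, it can absorb that growth.

## 5 Extensions

### 5.1 The lost features can dominate the pooled data

In Theorem 4.1, the lost directions have small pooled variance. This can be reversed if we drop the bound on $\|X_k\|$.

**Proposition 5.1.** *Fix $m\ge d\ge3$, $\varepsilon\in(0,1)$ and an absolutely continuous law for $W_0$. There are weighted sources with $X_k\succ0$ such that $\bar X_{11},\bar X_{22}\le4$, while $v^\top\bar Xv\ge1/\varepsilon$ for every unit $v\in\operatorname{span}(e_3,\dots,e_d)$, and the following holds for the $T$ of Theorem 4.1. With probability at least $1-\varepsilon$, $\sigma_3(W_t)\to0$ and $\limsup_t\|W_t^\top e_j\|^2\le\varepsilon$ for all $j\ge3$.*

### 5.2 Finite step sizes

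**Proposition 5.2.** *Fix an instance constructed for Theorem 3.1 or 4.1. Replace (1) by $\delta$ gradient steps of size $T/\delta$, with $\delta$ sufficiently large. In the first case, $r_1,\dots,r_m\to0$ from a nonempty open set of initializations. In the second, both conclusions of Theorem 4.1 hold for every full-rank $W_0$ with $\|W_0\|\le2$.*

## 6 Conclusion

In the linear model, even exact agreement of local solutions does not justify arbitrarily long local training. With shared signal and weak noise, at fixed even width, it justifies a time proportional to the signal-to-noise ratio and no more. With a wide encoder, all but two features can be lost.

These are worst-case results. The examples use large constants, unbalanced weights and ill-conditioned covariances. They are not the label-skew data of Wang et al. (2023), and they do not contradict that paper's theorem or experiments. We leave open odd widths in Theorem 3.1, the factor $\sqrt m$ between Theorems 3.1 and 3.2, and non-convergent runs in Theorem 4.2.

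## References

- V. M. Alekseev. An estimate for the perturbations of the solutions of ordinary differential equations. *Vestnik Moskov. Univ.*, 1961.
- C. S. Ballantine. Products of positive definite matrices. III. *J. Algebra*, 1968.
- Z. Charles, J. Konečný. On the outsized importance of learning rates in local update methods. arXiv:2007.00878, 2020.
- X. Chen, N. Yang, S. Wang, D. Yuan. Understanding the robustness of distributed self-supervised learning frameworks against non-IID data. *ICLR*, 2026.
- C. Conley. *Isolated Invariant Sets and the Morse Index*. AMS, 1978.
- X. Li, K. Huang, W. Yang, S. Wang, Z. Zhang. On the convergence of FedAvg on non-IID data. *ICLR*, 2020.
- X. Li, S. Wang, K. Chen, Z. Zhang. Communication-efficient distributed SVD via local power iterations. *ICML*, 2021.
- H. Liu, J. Z. HaoChen, A. Gaidon, T. Ma. Self-supervised learning is more robust to dataset imbalance. arXiv:2110.05025, 2021.
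- C. Ma, T. Obuchi. Understanding head geometry and dynamics in federated regression through a natural solution selection rule. arXiv:2609.39464, 2026.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.
- Y. Shi et al. Towards understanding and mitigating dimensional collapse in heterogeneous federated learning. *ICLR*, 2023.
- A. Uhlmann. Parallel transport and "quantum holonomy" along density operators. *Rep. Math. Phys.*, 1986.
- L. Wang, K. Zhang, Y. Li, Y. Tian, R. Tedrake. Does learning from decentralized non-IID unlabeled data benefit from self supervision? *ICLR*, 2023. arXiv:2210.10947.
- M. Wang. Faster to the wrong answer: the price of local updates in federated optimization. arXiv:2611.24057, 2026.
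- F. Wu, J. Hu, G. Min, S. Wang. Preventing rank collapse in federated low-rank adaptation with client heterogeneity. arXiv:2602.13486, 2026.
- W.-Y. Yan, U. Helmke, J. B. Moore. Global analysis of Oja's flow for neural networks. *IEEE Trans. Neural Networks*, 1994.
- C. Zhang, Q. Li. Distributed optimization for over-parameterized learning. arXiv:1906.06205, 2019.

---

## A Detailed Related Work

**Local updates and biased solutions.** Local steps can move the fixed point of `FedAvg` even for quadratic losses (Li et al., 2020; Charles & Konečný, 2020; M. Wang, 2026). For strongly convex quadratics, the bound on this bias in Patel et al. (2024) vanishes when the local minimizers coincide. Zhang & Li (2019) treat smooth convex losses with a common minimizer, and quasi-convex losses with affine solution sets. Theorem 3.1 shows that their conclusion does not extend to symmetric matrix factorization, even when the solution sets are equal.

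**Alignment.** The rotational ambiguity of local factors is well known in distributed PCA, where it is treated by Procrustes alignment (Li et al., 2021). In a federated regression model, Ma & Obuchi (2026) let each client return the optimal factor nearest to the broadcast one. They prove convergence to a positive definite Bures–Wasserstein barycenter. We study the factor that gradient training actually returns, and find that the limit can be singular.

**Dimensional collapse.** Shi et al. (2023) trace collapse in supervised federated learning to collapse of the local models. Wu et al. (2026) obtain geometric rank collapse when clients have different adapter ranks. In Theorem 4.1, all sources have the same unrestricted width, and each alone converges to full rank.

**Techniques.** The explicit solution of the Riccati equation behind Lemma B.1(b) is classical (see Yan et al., 1994). The rotation in §B.2 is an instance of the holonomy of Uhlmann (1986). That products of positive definite matrices can equal $-I$ goes back to Ballantine (1968). We also use nonlinear variation of constants (Alekseev, 1961) and a standard argument for perturbed gradient-like systems (Conley, 1978). The forms we need are proved below.

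## B Theoretical Analysis

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm. Along a solution of (1) with covariance $X$ and initial value $W$, put $P(s)=W(s)W(s)^\top$ and $G(s)=W(s)^\top W(s)$. Then
$$\dot P=XP+PX-2P^2.$$
Define $U,C,Q,M$ by
$$\dot U=(X-P(s))U,\qquad \dot C=-CG(s),\qquad U(0)=I_d,\qquad C(0)=I_m,$$
$$Q_s=2\int_0^se^{2uX}du,\qquad M(s)=I+W^\top Q_sW .$$
The matrix $U(T)$ is a smooth function of $X$ and $P=WW^\top$ alone. Write $U_k(P),C_k,M_k$ for the values of source $k$ at time $T$, and put $\bar U=\sum_kp_kU_k$. The map $F$ is real analytic, and $F(WO)=F(W)O$ for orthogonal $O$. Differential inequalities for extreme eigenvalues hold for almost every $s$.

### B.1 Basic identities

**Lemma B.1.**

- (a) $W(s)=U(s)W=e^{sX}WC(s)$.
- (b) $C(s)C(s)^\top=M(s)^{-1}\preceq I$ and $\det C(s)>0$.
- (c) $U(s)=e^{sX}-W(s)\int_0^sW(u)^\top e^{uX}du$.
- (d) $\|W(s)\|^2\le\max(\|W\|^2,\|X\|)$ and $\|W(s)\|^2\le\|X\|+1/(2s)$.

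*Proof.* In each identity of (a) and (c), the two sides solve the same linear equation with the same initial value. For (b), $R=C^{-1}$ satisfies $\dot R=GR$ and $W(s)R=e^{sX}W$. Hence $\frac d{ds}R^\top R=2W^\top e^{2sX}W=\dot M$. The determinant is positive by continuity. For (d), $\beta=\|P(s)\|$ satisfies $\dot\beta\le2\beta(\|X\|-\beta)$, and both bounds are supersolutions. ∎

If $X\succ0$ and $P\succ0$, then (a) and (b) give $P(s)^{-1}=e^{-sX}(P^{-1}+Q_s)e^{-sX}\to X^{-1}$. This is the single-source claim made in §4.

**Lemma B.2.** *Let $m\ge d$.*

- (a) *For almost every $W_0$, we have $P_t\succ0$ for all $t$.*
- (b) *If $V$ has spectral radius greater than one, there is $\alpha=\alpha(V)>0$ such that no run with all $P_t\succ0$ satisfies $\|\bar U(P_t)-V\|\le\alpha$ for all large $t$.*

*Proof.* (a) For each $t$, $\det P_t$ is analytic in $W_0$. It is nonzero for small full-rank $W_0$, because $\bar U(0)=\sum_kp_ke^{TX_k}\succ0$.

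(b) Split $\mathbb R^d=E^+\oplus E^-$ according to the eigenvalues of $V$ of modulus $>1$ and $\le1$. In suitable norms, $V$ expands $E^+$ by at least $a$ and $E^-$ by at most $a'$, where $1<a'<a$. Matrices close to $V$ therefore preserve the cone $|x^-|\le|x^+|$, and on it they multiply $|x^+|$ by at least $(1+a)/2$. So the products $\bar U(P_t)\cdots\bar U(P_{t_0})$ would be unbounded. Since $W_{t_0}$ has full row rank, $W_t$ would be unbounded too, contradicting Lemma B.1(d). ∎

### B.2 Deferred proof of Theorem 3.1

We work with $T=1$ and rescale at the end. Steps 1–3 concern the noise coordinates only, at width two.

By Lemma B.1(b), $C(s)=M(s)^{-1/2}R_{\theta(s)}$, where $R_\theta$ is the rotation by $\theta$. Choose $\theta(s)$ continuous with $\theta(0)=0$. Then $\theta(1)$ depends continuously on the covariance and the initial value.

**Step 1: a source that rotates the output.** For $j=0,\dots,400$, put
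$$\pi_j=2^{-400}\binom{400}j,\qquad \xi_j=\frac{200-j}{10},\qquad n_j=3(400+j).$$
Let $Y\in\mathbb R^{401\times2}$ have rows $\sqrt{\pi_j}\,(1,\xi_j)$, and let $N=\operatorname{diag}(n_j)$. Then $Y^\top Y=I$ and $\|N\|=2400$.

**Lemma B.3.** *Fix $h>0$. For all large $b$, and all $B$ with $\|B/\sqrt b-Y\|\le h/b$, the flow with covariance $N$ started at $B$ has $\theta(1)>3\pi/2$.*

*Proof.* Write $M=LL^\top$, where
$$L=\sqrt{M_{11}}\begin{pmatrix}1&0\\x&y\end{pmatrix},\qquad x=\frac{M_{12}}{M_{11}},\qquad y=\frac{\sqrt{\det M}}{M_{11}} .$$
Then $O=L^\top C$ is a rotation $R_\phi$, with $\phi(0)=0$. Taking skew parts in $\dot OO^\top=(L^{-1}\dot L)^\top-OGO^\top$ gives
$$\dot\phi=-\dot x/(2y).$$
The matrix $L^{-\top}$ has positive trace, so its polar angle stays in $(-\pi/2,\pi/2)$. Since $C=L^{-\top}R_\phi$, it suffices to prove $\phi(1)>2\pi$.

The quantities $x,y$ are unchanged when $M$ is multiplied by a positive scalar. Put $q(s)=Q_s/(2s)$, which is smooth with $q(0)=I$, and put $M_\infty=Y^\top qY\succeq I$. With $\omega=2bs/(1+2bs)$,
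$$\widetilde M:=\frac M{1+2bs}=I+\omega\,\big(b^{-1}B^\top qB-I\big).$$
The bracket is $O(s+1/b)$, and $\dot\omega\,(s+1/b)\le2$. Hence, as $b\to\infty$ along any admissible sequence of matrices $B$, we have $\widetilde M\to M_\infty$ uniformly on $[0,1]$. The derivatives converge boundedly on $(0,1]$. By dominated convergence, it suffices to show that $-\int_0^1\dot x/(2y)\,ds>2\pi$ for $M_\infty$.

For $M_\infty$, the numbers $x$ and $y^2$ are the mean and variance of $\xi_j$ under the law proportional to $\pi_jq_j(s)$, where
$$q_j(s)=e^{2sn_j}\cdot\frac{1-e^{-2sn_j}}{2sn_j}.$$
The ratio $\dot q_j/q_j=2n_j/(1-e^{-2sn_j})-1/s$ increases with $j$, while $\xi_j$ decreases. So $\dot x=\operatorname{Cov}(\xi_j,\dot q_j/q_j)\le0$.

The second factor of $q_j$ varies with $j$ by a factor of at most $n_{400}/n_0=2$. The law therefore has density at most $2$ with respect to $\mathrm{Bin}\big(400,e^{6s}/(1+e^{6s})\big)$. This gives $y^2\le2$. At $s=1$ it also gives $\mathbb E(400-j)\le800/(1+e^6)<2$, so $x(1)<-19.8$. Since $x(0)=0$, the integral is at least $19.8/(2\sqrt2)>2\pi$. ∎

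**Step 2: a source that holds the state in place.** For a symmetric $2\times2$ matrix $H$ with $\|H\|\le2402$, and $\alpha\in[0,1]$, define
$$B_H=Y(bI+H)^{1/2},\qquad N_1=B_HB_H^\top,\qquad N_2=\alpha N,\qquad p_2/p_1=\sqrt b\,e^{-b}.$$
Start from $B=B_H+\Xi$ with $\|\Xi\|_F\le b^{-2}$. The following estimates are uniform in $(\Xi,H,\alpha)$ as $b\to\infty$.

The Hessian of the first loss at a point $Z$ is
$$\mathcal H_Z\Delta=-N_1\Delta+\Delta Z^\top Z+Z\Delta^\top Z+ZZ^\top\Delta .$$
At the minimizer $B_H$, its quadratic form is $\frac12\|B_H\Delta^\top+\Delta B_H^\top\|_F^2$. This vanishes on $\mathcal V=\{B_H\Omega:\Omega^\top=-\Omega\}$. On $\mathcal V^\perp$ the matrix $B_H^\top\Delta$ is symmetric, so the form equals
$$\|B_H\Delta^\top\|_F^2+\|B_H^\top\Delta\|_F^2\ge\tfrac b2\|\Delta\|_F^2 .$$
Moreover, as operators for the Frobenius norm,
$$\|\mathcal H_Z-\mathcal H_{B_H}\|\le3(\|Z\|+\|B_H\|)\,\|Z-B_H\|. \tag{3}$$

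Within distance $2b^{-2}$ of $B_H$, the Hessian is therefore at least $-O(b^{-3/2})$. By Grönwall's inequality, the first source's trajectory stays within that distance for $s\le1$. Duhamel's formula then gives
$$D\Phi_1(B)=e^{-\mathcal H_{B_H}}+O(b^{-3/2})=\Pi_{\mathcal V}+O(b^{-3/2}), \tag{4}$$
where $\Pi_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$.

Along the same trajectory, $G(s)=bI+H+o(1)$, so $e^{bs}C(s)=e^{-sH}+o(1)$. Writing $\theta_k$ for the final angle of source $k$, we obtain
$$\theta_1=o(1),\qquad \tfrac12\log(e^{-2b}M_1)=H+o(1). \tag{5}$$
For the second source, $2I\preceq Q_1\preceq2e^{4800}I$. For large $b$, this gives
$$\big\|\tfrac12\log(M_2/b)\big\|\le2401. \tag{6}$$

Finally, write $\Pi_{\mathcal V}\Xi=B_H\Omega$, so that $\Omega=O(b^{-5/2})$. Integrating (4) from $B_H$ to $B$ gives $\Phi_1(B)=B_He^\Omega+O(b^{-7/2})$. By Lemma B.1(d), $F(B)-\Phi_1(B)=O(be^{-b})$. Therefore
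$$\min_{O\in O(2)}\|F(B)O^\top-B_H\|_F=O(b^{-7/2}),\qquad \|F(B)-B_H\|\le3b^{-2}. \tag{7}$$

**Step 3: exact cancellation.** The minimizer $O$ in (7) is the orthogonal polar factor of the invertible matrix $B_H^\top F(B)$, so it depends continuously on the parameters. Consider the continuous map
$$\begin{aligned}
\Xi'&=F(B)O^\top-B_H,\\
H'&=H-\tfrac12\log(e^{-2b}M_1)+\tfrac12\log(M_2/b),\\
\alpha'&=\text{the point of $[0,1]$ nearest to }\alpha+\pi+\theta_1-\theta_2 .
\end{aligned}$$
By (5)–(7), for large $b$ it sends the compact convex parameter set into itself. Brouwer's theorem gives a fixed point.

If $\alpha=0$, then $\dot G=-2G^2$ for the second source. The matrices $G(s)$ commute, so $\theta_2=0$ and $\alpha'>0$. If $\alpha=1$, then Lemma B.3 gives $\alpha'<1$. The fixed point thus has $0<\alpha<1$, and
$$\theta_2=\theta_1+\pi,\qquad e^{-2b}M_1=M_2/b .$$
The second identity says that $p_1M_1^{-1/2}=p_2M_2^{-1/2}$. Denote the state and the orthogonal matrix at the fixed point by $B_*$ and $O_*$. We have shown that
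$$F(B_*)=B_*O_*,\qquad p_1C_1+p_2C_2=0\ \text{ at }B_* . \tag{8}$$

**Step 4: adding the signal.** Let a hat denote the direct sum of $m/2$ copies of a matrix. For any $\lambda>0$, take
$$X_k=\lambda I_m\oplus\widehat N_k,\qquad W=\begin{pmatrix}A\\B\end{pmatrix},\qquad W_*=\begin{pmatrix}0\\\widehat B_*\end{pmatrix}.$$
Then $F(W_*)=W_*\widehat O_*$. We compute $DF(W_*)$ block by block.

- The upper block of $F(W)$ is $e^\lambda A\,(p_1C_1+p_2C_2)$. Both $A$ and the bracket vanish at $W_*$, by (8). So this block has zero derivative.
- The lower block is an even function of $A$, so its derivative in $A$ vanishes.
- The derivative of the lower block in $B$ is $p_1D\Phi_1+p_2D\Phi_2$, computed for the noise problem at $\widehat B_*$.

The trajectories from $\widehat B_*$ are direct sums of those from $B_*$, and (3) involves only operator norms. Hence (4) holds uniformly in $m$, now with $\mathcal V=\{\widehat B_H\Omega\}$ and $\Omega$ ranging over all skew $m\times m$ matrices. Also $\|D\Phi_2\|\le e^{2400}$, because $\|BB^\top\|_F^2$ is convex and so the second Hessian is at least $-\|N\|$.

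Combine these facts with the second bound in (7). For one large absolute constant $b$, every perturbation $\Delta$ admits a skew $\Omega$ with $\|\Omega\|_F\le\|\Delta\|_F$ and
$$\|DF(W_*)\Delta-F(W_*)\Omega\|_F\le\tfrac14\|\Delta\|_F .$$
Thus $\|F(W_*+\Delta)-W_*\widehat O_*e^\Omega\|_F\le\frac14\|\Delta\|_F+O(\|\Delta\|_F^2)$.

Put $\operatorname{dist}(W)=\min_{O\in O(m)}\|WO-W_*\|_F$. By equivariance, there is $\rho=\rho(\lambda,m)>0$ such that
$$\operatorname{dist}(F(W))\le\tfrac12\operatorname{dist}(W)\qquad\text{whenever }\operatorname{dist}(W)\le\rho. \tag{9}$$
From this neighborhood, $P_t\to W_*W_*^\top$ geometrically. The limit has rank $m$, and its range is orthogonal to $e_1,\dots,e_m$.

If $W(s)$ solves (1) for $X$, then $T^{-1/2}W(s/T)$ solves it for $X/T$. Take $\lambda=T$ and $c_1=\max_k\|N_k\|$. The rescaled covariances are $I_m\oplus\widehat N_k/T$, and they satisfy (2) when $T\ge c_1/\zeta$. ∎

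### B.3 Deferred proof of Theorem 3.2

Split $W$ into its first $m$ rows $A$ and the remaining rows $B$. Local training satisfies
$$\dot A=A(I-A^\top A)-AB^\top B,\qquad \dot\beta\le2\beta\big(\zeta-\beta-\sigma_{\min}(A)^2\big),\quad\text{where }\beta=\|B\|^2. \tag{10}$$
Each $\det A_t$ is analytic in $W_0$ and is nonzero when $W_0$ is a minimizer. So we may assume that every $A_t$ is invertible.

Let $\psi_s$ be the flow of $\dot A=A(I-A^\top A)$. It preserves singular vectors, and acts on singular values by $\sigma^{-2}\mapsto e^{-2s}\sigma^{-2}+1-e^{-2s}$.

**Lemma B.4.** *If $A(0)$ is invertible and $\|B^\top B\|_F\le h$ on $[0,\tau]$, then $A(\tau)=\psi_\tau(A(0))(I+\Delta)$ with $\|\Delta\|\le e^{h\tau}-1$.*

*Proof.* Let $A$ be invertible and $E$ symmetric, and write $D\psi_s(A)[AE]=\psi_s(A)\Xi(s)$. Differentiation gives
$$\dot\Xi=-(\Xi+\Xi^\top)\Gamma,\qquad \Gamma=\psi_s(A)^\top\psi_s(A),\qquad \Xi(0)=E.$$
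In a fixed orthonormal basis, $\Gamma=\operatorname{diag}(g_i(s))$. The entries of $\Xi+\Xi^\top$ decay at the rates $g_i+g_j$, so
$$\Xi_{ij}(s)=E_{ij}\Big(1-2\int_0^sg_j(u)\,e^{-\int_0^u(g_i+g_j)}du\Big).$$
The integral lies in $[0,1]$. Hence $\|\Xi(s)\|_F\le\|E\|_F$.

The matrix $A(s)$ stays invertible, by Lemma B.1(a). Apply the bound with $E=-B(s)^\top B(s)$. The path $Z(s)=\psi_{\tau-s}(A(s))$ then satisfies $\|Z^{-1}\dot Z\|\le h$. It runs from $\psi_\tau(A(0))$ to $A(\tau)$, and Grönwall's inequality finishes the proof. ∎

By (10) and convexity of the norm, eventually $\beta\le2\zeta$ throughout every local run. Lemma B.4 then applies with $h=2\sqrt m\,\zeta$. The assumptions give $h\le1/10$ and $hT\le1/4$. The factor $\psi_T(A_t)$ is common to all sources, so
$$A_{t+1}=\psi_T(A_t)(I+\Delta_t),\qquad\|\Delta_t\|\le e^{hT}-1. \tag{11}$$
For $0\le u\le1/4$ we have $2-e^u\ge e^{-2u}$. Hence $q_t=\sigma_{\min}(A_t)^{-2}$ satisfies
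$$q_{t+1}\le e^{4hT}\big(e^{-2T}q_t+1-e^{-2T}\big)\le e^{-T}q_t+e\,(1-e^{-2T}).$$
Thus $\limsup_tq_t\le2e<6$.

By Lemma B.4 again, $\sigma_{\min}(A(s))^{-2}\le6e<17$ throughout all late local runs. Since $\zeta\le1/20$, (10) gives $B_t\to0$. Lemma B.4 now gives $\Delta_t\to0$ in (11). So both extreme singular values of $A_t$ tend to $1$, and $P_t\to I_m\oplus0$.

For $m=1$, the $C_k$ are positive scalars. By Lemma B.1(a), each round multiplies $\|B_t\|/|A_t|$ by at most $e^{-T(1-\zeta)}$. The iterates are bounded, so $B_t\to0$, and we conclude as before. ∎

### B.4 Deferred proof of Theorem 4.1

**Step 1: a source that suppresses an unused direction.** Take
$$X=\operatorname{diag}(2,1,0),\qquad w=(1,1,1)^\top/\sqrt3,\qquad z=(2,1,-3)^\top\perp w .$$
For the width-one flow started at $w$, we have $3M(s)=\frac12e^{4s}(1+O(e^{-2s}))$. As $T\to\infty$, Lemma B.1(c) gives
$$\begin{aligned}
z^\top U(T)z&=4e^{2T}+e^T+9-\frac{2e^{2T}+e^T-3}{\sqrt{3M(T)}}\int_0^T\frac{2e^{4s}+e^{2s}-3}{\sqrt{3M(s)}}\,ds\\
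&=4e^{2T}+e^T+9-\sqrt2\,\big(2+e^{-T}+O(e^{-2T})\big)\big(\sqrt2\,e^{2T}+O(T)\big)\\
&=-e^T+O(T).
\end{aligned}$$
Fix $T\ge1$ for which this is negative. Let $u$ be a unit vector orthogonal to $w$ and $z$. By continuity, the quantity is still negative at $P=ww^\top+\kappa uu^\top$ for some $\kappa\in(0,1)$.

In the basis $(w,u,z/\|z\|)$, we have found $X^\sharp\succeq0$ of norm $2$ such that $U(T)_{33}<0$ at $P=\operatorname{diag}(1,\kappa,0)$.

**The instance.** Let $n=d-2$. Source $0$ has covariance $S=\operatorname{diag}(1,\kappa,0,\dots,0)$ and weight $1-\nu$. For $j=3,\dots,d$, source $j$ has weight $\nu/n$. Its covariance is $X^\sharp$ on the coordinates $(1,2,j)$ and zero elsewhere. Let $U_0,U_j$ refer to these covariances.

The open set in the theorem consists of all positive definite tuples at distance less than $\nu^2$ from this one. We first choose a small radius $\rho<\kappa$, and then a much smaller $\nu$. Implied constants may depend on $d$, but not on $\rho$, $\nu$ or $m$.

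By Lemma B.1(d), $P_t\in\mathcal K:=\{0\preceq P\preceq4I\}$ for $t\ge1$. On $\mathcal K$, together with first derivatives,
$$\bar U(P)=\big(I+\nu D(P)+O(\nu^2)\big)U_0(P),\qquad D=\frac1n\sum_{j=3}^dU_jU_0^{-1}-I. \tag{12}$$
Use blocks of sizes $2$ and $n$. We have $U_0(S)=I$, and $U_j(S)$ is the identity outside the coordinates $(1,2,j)$. By Step 1, the lower right block of $D(S)$ is $-cI_n$ for some $c>0$.

**Step 2: almost every run ends near $S$.** Let $g(P)=U_0(P)PU_0(P)^\top$ and $\ell(P)=\|P-S\|_F$. By (12), $P_{t+1}=g(P_t)+O(\nu)$.

Since $g$ comes from a gradient flow, it strictly decreases $\ell$ unless $SP=P^2$. This equation has four positive semidefinite solutions, all fixed by $g$:
$$0,\qquad e_1e_1^\top,\qquad\kappa e_2e_2^\top,\qquad S.$$
Call their $\ell$-values critical. If $a$ is not critical, $g$ maps the compact set $\{P\in\mathcal K:\ell\le a\}$ into $\{\ell<a\}$. Consequently,
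$$\text{for small $\nu$, a run cannot leave }\{\ell\le a\}. \tag{13}$$

Take $\rho$ so small that the closed Frobenius $\rho$-balls about the four points are disjoint, and the image of each under $g$ misses the other three. Outside the open balls, $g$ decreases $\ell$ by at least some $3\gamma>0$. Shrink $\gamma$ so that $\gamma<\rho$ and no critical value shifted by $\pm\gamma$ is critical.

For small $\nu$, each round started outside the four open $\gamma$-balls decreases $\ell$ by a fixed amount. So the run visits the open $\gamma$-ball about one of the four points, say $Z$, infinitely often. By (13), $\ell\le\ell(Z)+\gamma$ from the first visit onwards.

Suppose the run later leaves the open $\rho$-ball about $Z$. It then lands outside all four $\rho$-balls, and one round later $\ell\le\ell(Z)-\gamma$. By (13) it never returns to the open $\gamma$-ball, a contradiction. So it eventually stays in the open $\rho$-ball about $Z$.

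If $Z\ne S$, then $U_0(Z)=e^{T(S-Z)}$ has spectral radius greater than one. For small $\rho$ and $\nu$, Lemma B.2 excludes this for almost every $W_0$. Hence eventually $\|P_t-S\|_F<\rho$.

**Step 3: collapse.** Near $S$, consider the Schur complement
$$\Sigma(P)=P_{22}-P_{21}P_{11}^{-1}P_{12},\qquad y^\top\Sigma(P)y=\min_x\begin{pmatrix}x\\y\end{pmatrix}^{\!\top}P\begin{pmatrix}x\\y\end{pmatrix}.$$
The second formula shows that $\Sigma$ is monotone. Lemma B.1(a,b) gives $P':=g(P)\preceq e^{TS}Pe^{TS}$. The matrix $e^{TS}$ is block diagonal with lower block $I_n$. Therefore $\Sigma(P')\preceq\Sigma(P)$.

By (12), the next iterate is $P^+=VP'V^\top$, with $V=I+\nu D(P)+O(\nu^2)$. Decompose
$$P'=\begin{pmatrix}I\\E\end{pmatrix}P'_{11}\begin{pmatrix}I\\E\end{pmatrix}^{\!\top}+\big(0\oplus\Sigma(P')\big),\qquad E=P'_{21}(P'_{11})^{-1}=O(\rho).$$
Put $E^+=(V_{21}+V_{22}E)(V_{11}+V_{12}E)^{-1}=O(\rho+\nu)$. The matrix $(-E^+,\ I)\,V$ annihilates the first term of the decomposition. The variational formula thus gives
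$$\Sigma(P^+)\preceq J\,\Sigma(P')J^\top,\qquad J=V_{22}-E^+V_{12}=(1-c\nu)I+O(\nu\rho+\nu^2).$$
For small $\rho$ and $\nu$, it follows that
$$\|\Sigma(P^+)\|\le(1-c\nu/2)^2\,\|\Sigma(P)\|. \tag{14}$$
Since $P-(0\oplus\Sigma(P))$ has rank two, $\sigma_3(W_t)^2\le\|\Sigma(P_t)\|$. This proves the first conclusion.

**Step 4: convergence.** Use $y=(P_{11},P_{21})$ and $\Sigma$ as coordinates near $S$. The derivative of $g$ at $S$ multiplies entry $(i,j)$ by $e^{-T(S_{ii}+S_{jj})}$. For the entries of $y$, this factor is at most $e^{-T\kappa}$.

So, for small $\rho$ and $\nu$, the update of $y$ is a contraction in $y$, with some factor $a<1$, and is Lipschitz in $\Sigma$. Hence
$$\|y_{t+2}-y_{t+1}\|_F\le a\|y_{t+1}-y_t\|_F+O(\|\Sigma(P_t)\|).$$
By (14), the increments are summable, and $P_t$ converges. The limit has $\Sigma=0$ and an invertible upper block, so it has rank two. Its range is the graph of a matrix of norm $O(\rho)$. Thus $\sum_{j\ge3}r_j=O(\rho^2)\le\varepsilon$ for small $\rho$. ∎

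### B.5 Deferred proof of Theorem 4.2

Discard the null set of Lemma B.2(a). Suppose $P_t\to P$, and put $V=\bar U(P)$. By Lemma B.2(b), $V$ has spectral radius at most one. Since $VPV^\top=P$, the range of $P$ is invariant under $V$. If $\Pi$ is the orthogonal projection onto $\ker P$, we therefore have
$$\operatorname{tr}V\le d,\qquad\operatorname{tr}(\Pi V)\le d-\operatorname{rank}P. \tag{15}$$
In each part we contradict (15).

**Part 1.** If $P=0$, then $V\succeq I+T\bar X$, which is impossible. Suppose $P=ww^\top\ne0$. Fix a source and work in its eigenbasis, with eigenvalues $x_j$. Apply Lemma B.1 at width one, where $C(s)=M(s)^{-1/2}$. This gives
$$\operatorname{tr}(\Pi U(T))=\operatorname{tr}U(T)-\frac{w^\top w(T)}{\|w\|^2}=\sum_je^{Tx_j}(1-q_j),$$
where
$$q_j=\frac{w_j^2}{\sqrt{M(T)}}\Big(\frac1{\|w\|^2}+\int_0^T\frac{e^{2sx_j}}{\sqrt{M(s)}}\,ds\Big).$$
The $q_j$ are nonnegative, and
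$$\sum_jq_j=\frac1{\sqrt{M(T)}}\Big(1+\int_0^T\frac{\dot M}{2\sqrt M}\,ds\Big)=1 .$$
Hence
$$\operatorname{tr}(\Pi U(T))-(d-1)=\sum_j(e^{Tx_j}-1)(1-q_j)\ge0 .$$
Equality forces $q_j=1$ whenever $x_j>0$, so the range of the covariance lies in $\operatorname{span}(w)$. This cannot hold for every source, since $\bar X\succ0$ and $d\ge2$. Averaging contradicts (15).

**Part 2.** Write $P=WW^\top$, and let $z\in\ker P$ be a unit vector. Fix a source with covariance $X$, and put $\Lambda=z^\top(e^{TX}-I)z$.

For $s>0$, we have $WC(s)C(s)^\top W^\top=W(I+W^\top Q_sW)^{-1}W^\top\preceq Q_s^{-1}$. Since $W^\top z=0$,
$$W(T)^\top z=C(T)^\top W^\top(e^{TX}-I)z,\qquad W(s)^\top e^{sX}z=C(s)^\top W^\top(e^{2sX}-I)z .$$
Using $u/(e^u+1)\le1/3$ and $T\|X\|\le3/2$, we get
$$\|W(T)^\top z\|^2\le z^\top X(e^{TX}-I)(e^{TX}+I)^{-1}z\le\frac\Lambda{3T},$$
$$\int_0^T\|W(s)^\top e^{sX}z\|^2ds\le\int_0^Tz^\top X(e^{2sX}-I)z\,ds\le\frac{e^{3/2}+1}2\,\Lambda .$$
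Lemma B.1(c) and the Cauchy–Schwarz inequality now give
$$z^\top U(T)z\ge1+\Big(1-\sqrt{(e^{3/2}+1)/6}\Big)\Lambda\ge1+0.04\,Tz^\top Xz .$$
Averaging yields $z^\top Vz>1$ for every unit $z\in\ker P$. By (15), $\ker P=\{0\}$.

**Part 3.** Work in a common eigenbasis, and let $w_j$ be row $j$ of a factor $W$ of $P$. If $w_j=0$, then $U(T)_{jj}=e^{Tx_j}$ for each source, so $V_{jj}>1$.

If $w_j\ne0$, put $y(s)=\|w_j(s)\|$, which is positive by Lemma B.1(a). From $\dot P_{jj}=2x_jP_{jj}-2\sum_iP_{ij}^2$ we get $\dot y\le y(x_j-y^2)$. Equivalently, $\frac d{ds}(e^{sx_j}/y)\ge e^{sx_j}y$. By Lemma B.1(c),
$$U(T)_{jj}\ge e^{Tx_j}-y(T)\int_0^Te^{sx_j}y(s)\,ds\ge\frac{y(T)}{y(0)} .$$
The last inequality is strict if $P_{ij}\ne0$ for some $i\ne j$.

Row $j$ of $F(W)$ has norm $y(0)$, because $F(W)F(W)^\top=P$. Averaging over sources and using the triangle inequality gives $V_{jj}\ge1$, with the same strictness. A singular $P$ has a zero diagonal entry or a nonzero off-diagonal entry. In both cases $\operatorname{tr}V>d$, contradicting (15). ∎

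### B.6 Deferred proofs in Section 5

**Proof of Proposition 5.1.** Put $\vartheta^2=\varepsilon/(2n)$ and $v_j=(e_j+\vartheta e_1)/\sqrt{1+\vartheta^2}$ for $j\ge3$. Take an instance from §B.4 with $\rho\le\vartheta^2/4$, and with $\nu$ small enough for (13) to hold at $a=\rho$.

Add $n$ sources with covariances $xv_jv_j^\top$ and weights $2/(\varepsilon x)$, where $x$ is large, and scale down the old weights. The new sources contribute $(2/\varepsilon)\sum_jv_jv_j^\top$ to $\bar X$. This gives the stated bounds on $\bar X$.

On the ball $\{\ell\le\rho\}$ we have $v_j^\top Pv_j\ge\vartheta^2/4$. We claim that each new source has $\|U(T)\|=O(\sqrt x)$ there. Write $v=v_j$, and along its flow put
$$a=v^\top Pv\le x,\qquad y=(I-vv^\top)Pv/\sqrt a,\qquad f=\operatorname{tr}P-a .$$
Since $P\succeq(\sqrt a\,v+y)(\sqrt a\,v+y)^\top$, we have $\|y\|^2\le f$ and
$$\lambda_{\max}(xvv^\top-P)\le x-a+\sqrt a\,\|y\| .$$
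The Riccati equation gives $\dot a=2a(x-a-\|y\|^2)$ and $\dot f\le-2a\|y\|^2$. Therefore
$$\log\|U(T)\|\le\int_0^T\big(x-a+\sqrt a\,\|y\|\big)\,ds\le\tfrac12\log\frac x{a(0)}+Tf(0)+\sqrt{Tf(0)/2},$$
which proves the claim. Now make the new covariances positive definite by adding a multiple of $I$, so small that $U(T)$ changes by at most $1$ on $\{\|P\|\le x\}$.

On the ball, the new sources change $\bar U$ by $O(x^{-1/2})$. For large $x$ this is absorbed by the error term in (12). The ball therefore remains invariant, and (14) still holds, since its proof used no derivatives of that error.

By Lemma B.1(d), the new sources change $F$ by $O(x^{-1/2})$ on each bounded set. For almost every $W_0$, the old run enters the open ball in finitely many rounds, so the new run does too for all large $x$. The probability of entering thus tends to one as $x\to\infty$. Inside the ball, $\|W_t^\top e_j\|^2\le\rho\le\varepsilon$ for $j\ge3$, and (14) gives $\sigma_3(W_t)\to0$. ∎

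**Proof of Proposition 5.2.** Let $\eta=T/\delta$. As $\delta\to\infty$, the discrete local maps converge to the flows, together with their first derivatives, uniformly on compact sets.

For Theorem 3.1, work in the scaling of §B.2, so that $T=1$. Shrink $\rho$ in (9) until, on $\{\operatorname{dist}\le\rho\}$, every $W$ has full column rank and $e^\lambda\|p_1C_1+p_2C_2\|\le1/4$. For large $\delta$, this compact set remains invariant.

Each gradient step multiplies $A$ on the right by $I+\eta(\lambda I-G)$. The weighted average of the resulting products converges uniformly to $e^\lambda(p_1C_1+p_2C_2)$. Hence $\|A_{t+1}\|\le\frac12\|A_t\|$. Since $\sigma_{\min}(W_t)$ is bounded below, $r_1,\dots,r_m\to0$.

For Theorem 4.1, each step multiplies $W$ on the left by $I+\eta(X_k-P)$. The product depends only on the initial $P$ and converges to $U_k(P)$ in $C^1(\mathcal K)$. So (12) holds for large $\delta$.

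If $\|W\|\le2$ and $\eta\le1/12$, the next local iterate has norm at most $(2-8\eta)+6\eta\le2$. Thus $\mathcal K$ is invariant. By (12), $\bar U$ is invertible on $\mathcal K$, so full rank is preserved. Lemma B.2(b) and Steps 2–4 of §B.4 now apply unchanged. ∎
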